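\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tk}{\mathtt{k}}
\newcommand{\tg}{\mathtt{g}}
\newcommand{\te}{\mathtt{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bw}{\mathbf{w}}

\title{The Exact Johnson Bound for $q$-ary Insdel Codes of Relative Distance below $(q-1)/(q+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Johnson bound converts the minimum distance of a code into a list-decoding radius. It is tight if, beyond that radius, some code of the same distance has superpolynomial lists. Liu, Tjuawinata and Xing proved a lower bound on the list-decodability of codes with insertion and deletion errors (insdel codes) and asked for a tight one. Yang later strengthened their bound and showed that his version is attained over alphabets that grow with the block length.

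We answer the question for every fixed alphabet size $q\ge2$ and every relative distance $0<\delta<(q-1)/(q+1)$. In this range, distance $\delta$ guarantees polynomial lists against $\tau_In$ insertions and $\tau_Dn$ deletions, where $\tau_D<1$, if and only if $(1-\delta)\tau_I\le(1-\tau_D)(\delta-\tau_D)$. Sufficiency is essentially due to Hayashi and Yasunaga. We prove that lists can be exponential as soon as the condition fails, even for binary codes. In the same range, and for $\tau_D<\delta$, we determine the best insertion radius for list size $L$ up to $O(L^{-2})$, and the worst-case list size strictly inside the bound up to an additive constant.
\end{abstract}

\section{Introduction}

The Johnson bound \cite{Joh62} says how far a code can be list-decoded when only its minimum distance is known. In the Hamming metric the answer depends on the alphabet size, and it is tight for general codes \cite{GRS00,Gur04}. For insertion and deletion errors, Liu, Tjuawinata and Xing \cite{LTX23} asked for a bound with two properties:
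\begin{itemize}
\item[(i)] within the bound, all codes of the given distance have lists of polynomial size;
\item[(ii)] outside it, some codes of that distance do not.
\end{itemize}

\noindent\textbf{Open problem \cite{LTX23}:} Decide whether insdel codes admit a bound with both properties, and if so determine it.

Their main theorem is a sufficient condition, which gives (i). This paper replaces it by a necessary and sufficient condition, for every fixed alphabet size $q$ and all relative distances below $(q-1)/(q+1)$.

\subsection{Informal definition and brief literature review}

The Levenshtein distance \cite{Lev66} counts the insertions and deletions needed to turn one word into another. We call a code of length $n$ a \emph{$\delta$-code} if its minimum distance is at least $2\delta n$. A code is \emph{$(\tau_I,\tau_D,L)$-insdel-list-decodable} if no word can arise from more than $L$ codewords by at most $\tau_In$ insertions and at most $\tau_Dn$ deletions.

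The two radii are kept apart because they affect list decoding differently \cite{HSS18}. The pairs $(\tau_I,\tau_D)$ that some $q$-ary code of positive rate can withstand were found in \cite{GHS21}; see \cite{CDR26} for recent work on capacity. Those results concern the best codes, whereas a Johnson bound concerns the worst code of a given distance.

\subsection{Previous Results}

Throughout, $0<\delta<1$, $0\le\tau_D<1$ and $\tau_I\ge0$. We write
\[
x=1-\tau_D,\qquad \mu=1-\delta,\qquad J=\frac{x(x-\mu)}{\mu},\qquad J_L=\frac{Lx(x-\mu)}{L\mu+x}.
\]
Wachter-Zeh \cite{Wac18} was the first to study Johnson-type bounds for insdel codes. Hayashi and Yasunaga \cite{HY20} corrected her argument and proved that lists are bounded when $\tau_I<J$. For deletions alone this is no better than unique decoding, and they left that case open.

The main theorem of \cite{LTX23} states that, for $\tau_D<\delta$ and $L\ge2$, every $\delta$-code has lists of size at most $L$ when $\tau_I$ is less than
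\[
\rho^{\rm LTX}_L=\max_{1\le r\le L}u_r,\qquad u_r=\frac{2L-r+1}{L+1}\,x-\frac Lr\,\mu .
\]
The strongest such bound that we know is due to Yang \cite{Yan26}. By viewing a list as a constant-weight code, he raised the threshold to
\[
\rho^{\rm Y}_L=\max_{1\le r\le L}\frac{L+1}{r+1}\,u_r ,
\]
which is at least $J_L$. None of these bounds involves $q$.

The closest result on property (ii) is \cite[Theorem 5.1]{Yan26}, which shows that Yang's list-size bound is attained over large alphabets. It gives every position of the received word its own letter and, if deletions occur, every codeword its own letter too. As Yang points out, it does not imply tightness for fixed $q$.

\subsection{Our Main Contribution}

For $\tau_D<\delta$, let $\rho_q(L)$ be the supremum of those $\tau_I$ for which every $q$-ary $\delta$-code, of any length, is $(\tau_I,\tau_D,L)$-insdel-list-decodable.

\begin{theorem}[Summary of Theorems \ref{thm:poly} and \ref{thm:fixed} and Corollary \ref{cor:size}]\label{thm:main}
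Let $q\ge2$ and $0<\delta<\frac{q-1}{q+1}$.
\begin{enumerate}
\item If $\tau_I\le J$, every $q$-ary $\delta$-code has lists of size $O(n)$. If $\tau_I>J$, then for all large $n$ some $q$-ary $\delta$-code has a list of size $2^{\Omega(n)}$.
\item If $\tau_D<\delta$, then $J_L\le\rho_q(L)\le J_L+O(L^{-2})$.
\item If $\tau_I<J$, the largest list of a $q$-ary $\delta$-code, over all lengths, has size $\dfrac{x\tau_I}{\mu(J-\tau_I)}+O(1)$.
\end{enumerate}
The constants in 2) and 3) depend only on $q$, $\delta$ and $\tau_D$.
\end{theorem}

In each part, the upper bound on lists follows from the arguments of \cite{HY20,Yan26}. What is new is the matching construction over a fixed alphabet. It solves the open problem in the stated range, which for binary codes is $\delta<1/3$. We do not settle $\delta\ge\frac{q-1}{q+1}$; see Remark \ref{rmk:range}.

\subsection{Our Technique}

Two codewords in the list of a word $\by$ can be aligned along the positions of $\by$ that both of them use. The known bounds count only this alignment, so to attain them we must ensure that no other alignment is better. This is the difficulty of a fixed alphabet. Two stretches that the alignment leaves unused will typically have a long common subsequence of their own.

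We build $\by$ and the codewords from periodic words, called atoms, whose run lengths are widely separated. Such words were used by Bukh and Ma \cite{BM14} and by Bukh and Guruswami \cite{BG16}. We take from the latter the observation behind the constant $q+1$: when two different atoms are matched, each match uses one letter of the atom with longer runs and about $q$ letters of the other.

Within a block of $\by$, a codeword has one of $K$ labels, and each label omits and adds atoms at its own scale. The main new point is the order of the run lengths. Atoms that a label omits or adds get longer runs than the neighbouring atoms that it keeps. Then matching unused material wastes so much of the other word that nothing is gained. We certify this with explicit weights.

Finally, we join many blocks using an outer code and a self-matching string in the sense of Haeupler and Shahrasbi \cite{HS17}. Independent choices at the $K$ scales give exponential lists. Slightly negatively correlated choices give the result for fixed $L$.

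\subsection{Comparison}

For $\tau_D<\delta<\frac{q-1}{q+1}$, the threshold $\rho^{\rm LTX}_L$ stays a constant below the true value as $L$ grows, while $\rho^{\rm Y}_L$ is within $O(L^{-2})$ of it. For example, take $q=2$, $\delta=0.3$ and $\tau_D=0$. Then $\rho^{\rm LTX}_L$ tends to about $0.327$, and the exact threshold for polynomial lists is $3/7\approx0.429$. In contrast with the Hamming metric, a small alphabet does not enlarge the Johnson radius in our range.

\subsection{Organization}

Section \ref{sec:prelim} collects definitions and tools. Section \ref{sec:block} treats two codewords within one block, and Section \ref{sec:long} passes to arbitrary length. Sections \ref{sec:poly} and \ref{sec:fixed} prove the results for polynomial and for fixed list size. Section \ref{sec:comp} compares them with earlier bounds. Routine proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

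Let $[m]=\{1,\dots,m\}$ and $\Sigma_q=[q]$. A \emph{factor} of a word consists of consecutive positions. A \emph{matching} between two words is a set of pairs of positions that is strictly increasing in both coordinates and pairs equal letters. The largest size of a matching is $\ell(\bc,\bc')$, the length of a longest common subsequence. Thus $\mathcal C\subseteq\Sigma_q^n$ is a $\delta$-code exactly when $\ell(\bc,\bc')\le\mu n$ for all distinct $\bc,\bc'\in\mathcal C$.

\begin{defn}
The \emph{list} of a word $\by$ is the set of codewords $\bc$ from which $\by$ can be obtained by at most $\tau_In$ insertions and at most $\tau_Dn$ deletions. Equivalently, $\ell(\bc,\by)\ge\max\{xn,\,|\by|-\tau_In\}$.
\end{defn}

The next statement follows from \cite[Lemma 1]{HY20} and \cite[Theorem 1.3 and Remark 1.4]{Yan26}, apart from standard boundary cases. Appendix \ref{app:known} gives a proof.

\begin{prop}\label{prop:known}
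Let $\mathcal C$ be a $q$-ary $\delta$-code of length $n$.
\begin{enumerate}
\item If $\tau_D<\delta$ and $\tau_I<J_L$, every list has size at most $L$.
\item If $\tau_I\le J$, every list has size at most $\max\{2(1+\tau_I),q\}\,n$.
\end{enumerate}
\end{prop}

Given integers $M\ge2$ and $A\ge1$, put $h=qM^A$. For $r\in[A]$, the \emph{atom of rank $r$} is
\[
\bw_r=\bigl(1^{M^r}2^{M^r}\cdots q^{M^r}\bigr)^{M^{A-r}}\in\Sigma_q^h .
\]
A \emph{cell} is a slot that carries a rank. A sequence of cells \emph{spells} the word obtained by concatenating the atoms of those ranks.

\begin{defn}
Let $F$ and $F'$ be sequences of cells. A \emph{cover} is a pair of maps $\alpha:F\to[0,1]$ and $\beta:F'\to[0,1]$ such that, for $f\in F$ and $f'\in F'$,
\[
\alpha(f)+q\beta(f')\ge1\ \text{ if $f$ has higher rank than $f'$},\qquad
q\alpha(f)+\beta(f')\ge1\ \text{ if $f$ has lower rank than $f'$}.
\]
Its \emph{cost} is $\sum_f\alpha(f)+\sum_{f'}\beta(f')$. We write $\Gamma(F,F')$ for the least cost of a cover.
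\end{defn}

The constant pairs $(1,0)$, $(0,1)$ and $(\frac1{q+1},\frac1{q+1})$ are always covers. We call the last one \emph{uniform}. The following lemma is a weighted form of the span estimate in \cite{BG16}.

\begin{lemma}\label{lem:cover}
Consider a matching between the words spelled by $F$ and $F'$ in which no pair joins cells of equal rank. Its size is at most $h\,\Gamma(F,F')+\frac{qh}{M}(|F|+|F'|)$.
\end{lemma}

\begin{proof}
Fix a cover. Suppose that $m>0$ pairs join $f$ to $f'$. Let $\lambda$ and $\lambda'$ be the lengths of the shortest factors of the two atoms that contain these matched positions.

Suppose that $f$ has rank $r$ and $f'$ has rank $r'<r$. The atom $\bw_r$ has $h/M^r$ runs, and different runs are matched into disjoint factors of $\bw_{r'}$. A factor of $\bw_{r'}$ of length $v$ contains any given letter at most $v/q+M^{r'}$ times. Hence $m\le\lambda'/q+h/M$. Also $m\le\lambda$, so
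\[
m\le(\alpha(f)+q\beta(f'))\,m\le\alpha(f)\lambda+\beta(f')\lambda'+qh/M .
\]
By symmetry, the bound on $m$ also holds when $r'>r$.

Now sum over the joined pairs $(f,f')$. Since the matching is increasing, there are at most $|F|+|F'|$ of them, and the factors used within any one atom are disjoint.
\end{proof}

A \emph{self-matching} of a sequence $\chi_1,\dots,\chi_T$ is a matching of the sequence with itself that contains no pair $(t,t)$. We use the following standard fact; cf.\ \cite{HS17}.

\begin{lemma}\label{lem:colour}
Let $0<\eta<1$, $D=\lceil9/\eta^2\rceil$ and $T\ge1$. Some sequence in $[D]^T$ has no self-matching of size at least $\eta T$.
\end{lemma}

\begin{proof}
Choose the sequence uniformly and put $k=\lceil\eta T\rceil$. A candidate self-matching of size $k$ is an increasing partial map on $[T]$ without fixed points. Its orbits are strictly monotone, so its $k$ pairs form disjoint paths. It is therefore a self-matching with probability $D^{-k}$. Finally, $\binom Tk^2D^{-k}\le(e^2/(\eta^2D))^k<1$.
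\end{proof}

\section{Two Codewords within One Block}\label{sec:block}

In this section and the next, $p$ and $a$ are rational numbers with
\begin{equation}\label{eq:pa}
0<p\le1,\qquad p\le a,\qquad 2a\le(q+1)p^2 .
\end{equation}
Put $\sigma=(q+1)p-1-a$ and $b=(q-1)/q^2$. Appendix \ref{app:ineq} derives from \eqref{eq:pa} that
\begin{gather}
0<\sigma\le(q-1)p,\qquad p\sigma\ge(1-p)a+(a-p),\label{eq:sigma}\\
\frac1q+ba\le p,\qquad b+\frac aq\le p.\label{eq:skew}
\end{gather}
We use three symbols: $\tk$ (kept), $\tg$ (gap) and $\te$ (extra).

\begin{defn}
A \emph{$(p,a)$-rule of depth $K$} consists of a rational $\xi\ge0$ and, for each word $\omega$ over $\{\tk,\tg\}$ of length less than $K$, a rational $\theta(\omega)$ such that
\[
p\le\theta(\omega)\le1,\qquad\theta(\omega)+\xi\le a .
\]
The rule generates a random word in $\{\tk,\tg\}^K$, in which the symbol after a prefix $\omega$ is $\tk$ with probability $\theta(\omega)$. We let $X_i$ be the indicator that the $i$th symbol is $\tk$.
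\end{defn}

Fix a rule and a positive integer $R$. Until the end of Section \ref{sec:long}, implied constants depend on $q$, $p$, $a$ and the rule, but not on $R$.

\emph{Templates.} For a given $\omega$, write $\theta=\theta(\omega)$, $\theta_2=\xi/\sigma$ and $\theta_1=\theta-\theta_2$. Since $\xi\le a-p$, \eqref{eq:sigma} gives
\begin{equation}\label{eq:split}
\theta_1\sigma\ge p\sigma-(a-p)\ge(1-\theta)a,\qquad \theta_2\sigma=\xi .
\end{equation}
In particular $\theta_1\ge0$. Let $Q$ be a common denominator of $\xi$, $\theta_2$ and all the $\theta(\omega)$. The \emph{template} of $\omega$ is the word
\[
\bigl(U_\omega^RV^R\bigr)^R,\qquad\text{where}\quad U_\omega=\tk^{Q\theta_1}\tg^{Q(1-\theta)},\quad V=\tk^{Q\theta_2}\te^{Q\xi}.
\]
With $s=QR^2$, it contains $s\theta$ symbols $\tk$, $s(1-\theta)$ symbols $\tg$ and $s\xi$ symbols $\te$.

\emph{The block.} Put $B_l=s^{K+1-l}$ and $B=B_0$. We define sequences $P(\omega)$ of cells, each cell having a \emph{type}. If $|\omega|=K$, then $P(\omega)$ consists of $s$ cells of type $\omega$. If $|\omega|=l-1<K$, we obtain $P(\omega)$ from the template of $\omega$ by replacing
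\begin{itemize}
\item each $\tk$ by a copy of $P(\omega\tk)$,
\item each $\tg$ by a copy of $P(\omega\tg)$, and
\item each $\te$ by $B_l$ cells of type $\omega\te$.
\end{itemize}
The \emph{block} is $P(\omega)$ for the empty word $\omega$.

A copy of $P(\omega)$ inside the block is a \emph{node of depth $|\omega|$}. The pieces that replace the symbols of its template are its \emph{children}. Its $\tk$- and $\tg$-children are nodes, and its $\te$-children are not. The children that replace one copy of $U_\omega$ or $V$ form a \emph{unit}. Those that replace one copy of $U_\omega^R$ or $V^R$ form a \emph{$U$-zone} or a \emph{$V$-zone}. A node of depth less than $K$ thus has $2R$ zones, some of which may be empty.

A cell is \emph{extra} if its type ends in $\te$, and \emph{ordinary} otherwise. For each \emph{label} $i\in[K]$, let
\[
S_i=\{\text{ordinary cells whose type has $\tk$ in position $i$}\}\cup\{\text{extra cells whose type has length $i$}\}.
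\]
A node $P(\omega)$ of depth $l$ has $B_l$ ordinary cells, and their types are distributed as the random word continued from $\omega$. For each $i>l$, it also has $\xi B_l$ extra cells in $S_i$. In particular,
\begin{equation}\label{eq:counts}
|S_i|=B(\E X_i+\xi)\le aB,\qquad |S_i\cap S_j|=B\,\E[X_iX_j]\quad(i\ne j).
\end{equation}

\emph{Ranks.} Let $W$ be the number of cells in the block. Give them the ranks $1,\dots,W$ in lexicographic order of type, with $\tk<\tg<\te$ and ties broken arbitrarily.

Fix labels $i<j$. For a set $I$ of cells, let $n_i(I)$, $n_j(I)$ and $n_{ij}(I)$ count its cells in $S_i$, in $S_j$ and in $S_i\cap S_j$. Put
\[
\Gamma(I)=\Gamma(I\cap S_i,I\cap S_j),\qquad\Delta(I)=n_i(I)+n_j(I)-(q+1)n_{ij}(I).
\]
The uniform cover shows that
\begin{equation}\label{eq:unif}
\Gamma(I)-n_{ij}(I)\le\Delta(I)/(q+1).
\end{equation}
The next lemma says that leaving the common cells of $S_i$ and $S_j$ gains almost nothing.

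\begin{lemma}\label{lem:key}
\begin{enumerate}
\item Every prefix or suffix $I$ of the block satisfies $\Delta(I)\le O(B/R)$.
\item Let $z_1,\dots,z_m$ be distinct cells of $S_i\cap S_j$, listed from left to right. Let $I_k$ be the set of cells strictly between $z_k$ and $z_{k+1}$. Then
\[
\sum_{k=1}^{m-1}\max\{0,\ \Gamma(I_k)-n_{ij}(I_k)\}=O(B/R).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call a node $P(\omega)$ \emph{live} if $\omega$ has no $\tg$ in position $i$ or $j$. Every cell of $S_i\cap S_j$ is ordinary, and all nodes containing it are live. For a live node of depth $l$, the conditions on the rule give
\begin{equation}\label{eq:live}
\begin{array}{c|ccc|c}
 & n_i/B_l & n_j/B_l & n_{ij}/B_l & \Delta/B_l\\ \hline
l<i & \le a & \le a & \ge p^2 & \le0\\
i\le l<j & 1 & \le a & \ge p & \le-\sigma\\
j\le l & 1 & 1 & 1 & -(q-1)
\end{array}
\end{equation}
The first entry of the last column uses \eqref{eq:pa}. Thus $\Delta\le0$ on every live node.

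Each node $P$ of depth $l$ is a concatenation of $R$ pieces with the same sequence of types. Hence, for each prefix or suffix $I$ of $P$, there is $\lambda\in[0,1]$ with
\begin{equation}\label{eq:part}
(n_i,n_j,n_{ij})(I)=\lambda\,(n_i,n_j,n_{ij})(P)+O(B_l/R).
\end{equation}
Applying this to the whole block proves part 1).

We turn to part 2). If $z_k$ and $z_{k+1}$ lie in one node of depth $K$, then $I_k\subseteq S_i\cap S_j$, and the cover $(1,0)$ shows that $I_k$ contributes nothing. Otherwise, define the \emph{level} of $I_k$ as the least depth $l$ at which $z_k$ and $z_{k+1}$ lie in different nodes. They lie in a common live node $P$ of depth $l-1$. The set $I_k$ consists of a suffix of a live child of $P$, then some whole children, then a prefix of a live child. We call the two live children its \emph{end children}.

For such an interval, $z_k$ is the last of $z_1,\dots,z_m$ in its node of depth $l$. So there are at most $B/B_l$ intervals of level $l$, and a contribution of $O(B_l/R)$ from each is acceptable.

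When $l\in\{i,j\}$, the end children are $\tk$-children, and the values of $(n_i,n_j,n_{ij})/B_l$ on the children of $P$ are
\begin{equation}\label{eq:child}
\begin{array}{c|ccc}
 & \tk\text{-child} & \tg\text{-child} & \te\text{-child}\\ \hline
l=i & (1,\ \le a,\ \ge p) & (0,\ \le a,\ 0) & (1,0,0)\\
l=j & (1,1,1) & (1,0,0) & (0,1,0)
\end{array}
\end{equation}

\emph{Case 1: $l\notin\{i,j\}$.} All $\tk$- and $\tg$-children of $P$ are live, and its $\te$-children avoid $S_i\cup S_j$. By \eqref{eq:live} and \eqref{eq:part}, $\Delta(I_k)\le O(B_l/R)$. Now apply \eqref{eq:unif}.

\emph{Case 2: $l=j$, and the end children lie in one zone.} A $U$-zone has no $\te$-children, so in such a zone $I_k\cap S_j\subseteq S_i$. A $V$-zone has no $\tg$-children, so in such a zone $I_k\cap S_i\subseteq S_j$. The cover $(0,1)$ or $(1,0)$, respectively, has cost $n_{ij}(I_k)$.

\emph{Case 3: $l=i$, and the end children lie in one zone.} All types in $P$ share their first $i-1$ symbols. Hence every cell in a $\tg$- or $\te$-child of $P$ has higher rank than every cell in a $\tk$-child of $P$.

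In a $U$-zone, the cells of $S_i$ lie in $\tk$-children. Take $\alpha=1/q$ throughout, $\beta=b$ on $\tk$-children and $\beta=0$ on $\tg$-children. The inequality $q\alpha+\beta\ge1$ always holds. The other inequality is required only when the cell of $S_j$ has the lower rank. That cell then lies in a $\tk$-child, and $\alpha+q\beta=1$. So this is a cover, and its cost on a whole $\tk$-child is at most $(1/q+ba)B_i$.

In a $V$-zone, the cells of $S_j$ lie in $\tk$-children. Take $\beta=1/q$ throughout, $\alpha=b$ on $\tk$-children and $\alpha=0$ on $\te$-children. This is a cover by the symmetric argument, and its cost on a whole $\tk$-child is at most $(b+a/q)B_i$.

By \eqref{eq:skew}, both costs are at most $pB_i$, which is at most the value of $n_{ij}$ on that child. The other children cost nothing. Applying \eqref{eq:part} to the two end children gives $\Gamma(I_k)\le n_{ij}(I_k)+O(B_i/R)$.

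\emph{Case 4: $l\in\{i,j\}$, and the end children lie in different zones.} We first check that every whole unit of $P$ has $\Delta\le0$. By \eqref{eq:live} and \eqref{eq:child}, the value of $\Delta/(QB_l)$ on a copy of $U_\omega$ and on a copy of $V$ is at most, respectively,
\[
\begin{array}{lll}
(1-\theta)a-\theta_1\sigma &\text{and}\quad \xi-\theta_2\sigma &\quad\text{if }l=i,\\
(1-\theta)-(q-1)\theta_1 &\text{and}\quad \xi-(q-1)\theta_2 &\quad\text{if }l=j.
\end{array}
\]
All four numbers are nonpositive, by \eqref{eq:split} and the bound $\sigma\le(q-1)p\le(q-1)\min\{1,a\}$.

The set $I_k$ consists of whole units and at most two partial units, so $\Delta(I_k)\le O(B_l)$. Each node of depth $l-1$ gives rise to fewer than $2R$ such intervals, since distinct intervals cross distinct boundaries between zones. There are $B/(sB_l)$ such nodes. By \eqref{eq:unif}, these intervals contribute $O(RB/s)=O(B/R)$ in total.

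Summing over the $K$ levels proves part 2).
\end{proof}

\section{Codewords of Arbitrary Length}\label{sec:long}

We now show that the overlaps prescribed by a rule can be realized as longest common subsequences over $\Sigma_q$.

\begin{theorem}\label{thm:real}
Assume \eqref{eq:pa}, and fix a $(p,a)$-rule of depth $K$ and $\epsilon>0$. There is a positive integer $H$ with the following property. For every $T\ge1$ there are a word $\by\in\Sigma_q^{TH}$ and $q$-ary words $\bc(\bi)$, one for each $\bi=(i_1,\dots,i_T)\in[K]^T$, such that
\begin{enumerate}
\item $|\bc(\bi)|=H\sum_t(\E X_{i_t}+\xi)$;
\item $\ell(\bc(\bi),\by)\ge H\sum_t\E X_{i_t}$;
\item for all $\bi,\bj\in[K]^T$,
\[
\ell(\bc(\bi),\bc(\bj))\le H\sum_{t:\,i_t\ne j_t}\E[X_{i_t}X_{j_t}]+aH\,|\{t:i_t=j_t\}|+\epsilon TH .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The parameters $R$, $M$ and $\eta$ will be fixed at the end. Take $\chi\in[D]^T$ from Lemma \ref{lem:colour}. Place $T$ copies of the block side by side, and add $(\chi_t-1)W$ to all ranks in block $t$. This preserves the order of the ranks within each block. Use the atoms with $A=DW$, and put $H=Bh$.

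Let $\by$ be spelled by all ordinary cells. Let $\bc(\bi)$ be spelled by the cells that belong to $S_{i_t}$ in block $t$, for $t=1,\dots,T$. Part 1) follows from \eqref{eq:counts}. Part 2) follows by matching the ordinary cells of $\bc(\bi)$ with the same cells of $\by$.

For part 3), let $S$ and $S'$ be the sets of cells that spell $\bc(\bi)$ and $\bc(\bj)$, and fix a matching between these two words. Call a pair \emph{diagonal} if it joins a cell to itself, and \emph{bad} if it joins two different cells of equal rank.

\emph{Step 1: removing the bad pairs.} A bad pair joins a block $t$ of $\bc(\bi)$ to a block $t'\ne t$ of $\bc(\bj)$ with $\chi_t=\chi_{t'}$. Choose a maximal family of such block pairs $(t,t')$ in which no $t$ and no $t'$ is repeated. This family is a self-matching of $\chi$, so it has fewer than $\eta T$ members. By maximality, each bad pair has a position in one of the blocks involved. Each block has at most $aH$ positions in either word, so there are at most $2a\eta TH$ bad pairs. Discard them.

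\emph{Step 2: cutting at diagonal pairs.} Partition the cells into \emph{groups} of $s$ consecutive cells of equal type, by taking the nodes of depth $K$ and cutting up the $\te$-children. Each group is contained in $S$ or disjoint from it, and likewise for $S'$. In each group that contains a diagonal pair, mark the first and the last cell containing one. At most $2aTB/s$ cells are marked. Discard all pairs that touch a marked cell; there are at most $4aTH/s$ of them.

The marked cells cut the other cells into intervals. The matching is increasing and had a diagonal pair in each marked cell. Therefore every remaining pair has both of its cells in the same interval.

\emph{Step 3: counting in each interval.} If an interval $I$ lies between two marks of one group, then $I\subseteq S\cap S'$, and $I$ holds at most $h|I\cap S\cap S'|$ pairs. Any other interval $I$ holds no diagonal pair and no bad pair. By Lemma \ref{lem:cover}, it holds at most
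\[
h\,\Gamma(I\cap S,I\cap S')+\frac{qh}M\bigl(|I\cap S|+|I\cap S'|\bigr)
\]
pairs. We claim that the sum of $\Gamma(I\cap S,I\cap S')-|I\cap S\cap S'|$ over these intervals is at most $O(TB/R)$.

Consider first the intervals that lie between two marks of the same block $t$. If $i_t\ne j_t$, they contribute at most $O(B/R)$ in total, by Lemma \ref{lem:key}, part 2). If $i_t=j_t$, the cover $(1,0)$ shows that their contribution is nonpositive.

Each remaining interval meets every block in a prefix or a suffix, which may be empty or the whole block. Each block meets at most two such intervals. Use the uniform cover on them. Its cost on a prefix or suffix of block $t$ exceeds the number of common cells there by at most $O(B/R)$. This follows from Lemma \ref{lem:key}, part 1), if $i_t\ne j_t$, and from $2\le q+1$ if $i_t=j_t$. The claim follows.

Together, the three steps give
\[
\ell(\bc(\bi),\bc(\bj))\le h|S\cap S'|+TH\Bigl(2a\eta+\frac{4a}s+\frac{2qa}M+O(1/R)\Bigr).
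\]
Choose $R$ and $M$ large and $\eta$ small, independently of $T$, so that the bracket is at most $\epsilon$. Part 3) now follows from \eqref{eq:counts}.
\end{proof}

\section{Insdel List-decodability with Polynomial List Size}\label{sec:poly}

\begin{theorem}\label{thm:poly}
Let $q\ge2$ and $0<\delta<\frac{q-1}{q+1}$. If $\tau_I\le J$, every $q$-ary $\delta$-code of length $n$ is $(\tau_I,\tau_D,O(n))$-insdel-list-decodable. If $\tau_I>J$, there is $\kappa>0$ such that, for all large $n$, some $q$-ary $\delta$-code of length $n$ has a list of size at least $2^{\kappa n}$.
\end{theorem}

\begin{proof}
The first statement is Proposition \ref{prop:known}. For the second, put $\mu_0=x^2/(x+\tau_I)$. The condition $\tau_I>J$ means that $\mu_0<\mu$, and the condition on $\delta$ means that $\frac2{q+1}<\mu<1$.

Decreasing the radii can only shrink the lists. The quantity $\mu_0$ is continuous in the radii and equals $1$ when both are zero. We may therefore assume that $\tau_I$ and $\tau_D$ are rational and that $\frac2{q+1}<\mu_0<\mu$. Set
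\[
a=\frac1{x+\tau_I},\qquad p=xa,\qquad\xi=a-p .
\]
Then $p^2/a=\mu_0$, so \eqref{eq:pa} holds. Let $\eta=(\mu-\mu_0)/3$ and choose an integer $K\ge4^{1/\eta}$. Apply Theorem \ref{thm:real} with $\epsilon=a\eta$ to the rule $\theta\equiv p$ of depth $K$. For this rule the $X_i$ are independent with mean $p$.

At most $2^TK^{(1-\eta)T}\le(K/2)^T$ words of $[K]^T$ agree with a given word in at least $\eta T$ places. A greedy choice therefore gives $2^T$ words $\bi$, any two of which agree in fewer than $\eta T$ places. The corresponding words $\bc(\bi)$ have length $n_0=aTH$, and any two of them satisfy
\[
\ell(\bc(\bi),\bc(\bj))\le(p^2+2a\eta)TH=(\mu-\eta)n_0 .
\]
In particular they are distinct. Moreover, $|\by|=(x+\tau_I)n_0$ and $\ell(\bc(\bi),\by)\ge pTH=xn_0$. So all of them lie in the list of $\by$.

Given a large $n$, take $T=\lfloor n/(aH)\rfloor$ and append the same $n-n_0<aH$ letters to $\by$ and to every codeword. The codewords remain in the list, and their common subsequences have length at most $(\mu-\eta)n_0+2aH\le\mu n$. We may take $\kappa=1/(2aH)$.
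\end{proof}

Taking $\tau_I=0$ answers the question of Hayashi and Yasunaga about deletions, negatively, in our range.

\begin{cor}
Let $q\ge2$, $0<\delta<\frac{q-1}{q+1}$ and $\delta<\tau_D<1$. For all large $n$, there is a $q$-ary $\delta$-code of length $n$ and size $2^{\Omega(n)}$ whose words all contain one common subsequence of length at least $(1-\tau_D)n$.
\end{cor}

\section{Insdel List-decodability with Fixed List Size}\label{sec:fixed}

\begin{theorem}\label{thm:fixed}
Let $q\ge2$ and $0\le\tau_D<\delta<\frac{q-1}{q+1}$. There is a constant $C=C(q,\delta,\tau_D)$ such that, for every $L\ge1$,
\[
J_L\le\rho_q(L)\le J_L+C/L^2 .
\]
\end{theorem}

The proof of the lower bound loses nothing in its Cauchy--Schwarz step when every position of $\by$ is used by the same number of codewords. We therefore look for a rule under which $X_1+\dots+X_K$ has bounded variance.

Put $p_0=\mu/x\in(0,1)$. Since $\mu>\frac2{q+1}$, we have $2p_0/x<(q+1)p_0^2$. So we can fix positive rationals $\eta$, $p$ and $a$ that satisfy \eqref{eq:pa} and
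\begin{equation}\label{eq:room}
p\le p_0-2\eta,\qquad p_0+2\eta\le1,\qquad(p_0+2\eta)/x\le a .
\end{equation}
Note that $\eta<1/4$. For $\gamma\in[p_0-\eta,p_0+\eta]$, define indicators $X_1,\dots,X_K$ by
\begin{equation}\label{eq:rule}
\Pr[X_{l+1}=1\mid X_1,\dots,X_l]=\gamma-\eta\,\psi(Z_l),\qquad Z_l=\sum_{i\le l}(X_i-\gamma),
\end{equation}
where $\psi(z)=\max\{-1,\min\{1,z\}\}$.

\begin{lemma}\label{lem:var}
For every such $\gamma$ and every $K$, we have $\E Z_K^2\le C_0$, where $C_0=64/\eta^4$.
\end{lemma}

\begin{proof}
Let $\lambda=\eta/2$. If $Z_l\ge1$, the next increment has conditional mean $-\eta$ and absolute value at most $1$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the conditional mean of $e^{\lambda Z_{l+1}}$ is then at most $(1-\eta^2/4)e^{\lambda Z_l}$. If $Z_l<1$, then $e^{\lambda Z_{l+1}}\le e^\eta\le2$. Hence
\[
\E e^{\lambda Z_{l+1}}\le(1-\eta^2/4)\,\E e^{\lambda Z_l}+2 .
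\]
By induction, $\E e^{\lambda Z_l}\le8/\eta^2$. The same holds for $-Z_l$. Now use $\lambda^2z^2\le e^{\lambda z}+e^{-\lambda z}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The lower bound is Proposition \ref{prop:known}. Theorem \ref{thm:poly} gives $\rho_q(L)\le J$ for all $L$, so it suffices to prove the upper bound for large $L$.

Let $K=L+1$, $\nu=X_1+\dots+X_K$ and $\bar\gamma=\E\nu/K$. The number $\bar\gamma$ lies in $[p_0-2\eta,p_0+2\eta]$ and is a continuous function of $\gamma$. Lemma \ref{lem:var} gives $|\bar\gamma-\gamma|\le\sqrt{C_0}/K$ and $\operatorname{Var}\nu\le C_0$.

Put $\gamma_L=(Lp_0+1)/K$ and $C_1=(C_0+2)/p^2$. Since $\gamma_L\to p_0$, the intermediate value theorem and continuity show that, for large $L$, some rational $\gamma\in[p_0-\eta,p_0+\eta]$ gives
\begin{equation}\label{eq:tune}
\gamma_L-\frac{2C_1}{xL^2}<\bar\gamma<\gamma_L-\frac{C_1}{xL^2}.
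\end{equation}
Choose a rational $\xi\ge0$ with $\bar\gamma/x-L^{-2}\le\bar\gamma+\xi\le\bar\gamma/x$. By \eqref{eq:room}, this $\xi$ and the probabilities \eqref{eq:rule} form a $(p,a)$-rule.

Apply Theorem \ref{thm:real} with $\epsilon=L^{-2}$ and $T=K!$. List the permutations of $[K]$ as $\pi_1,\dots,\pi_T$, and put $\bc_k=\bc(\pi_1(k),\dots,\pi_T(k))$ for $k\in[K]$. These $K$ words have the same length $n=TH(\bar\gamma+\xi)$, and
\begin{equation}\label{eq:len}
\frac{TH}n\le\frac1p,\qquad\frac{TH}n\le\frac x{\bar\gamma}+\frac1{p^2L^2}.
\end{equation}

For $k\ne k'$, the pair $(\pi_t(k),\pi_t(k'))$ runs equally often through all ordered pairs of distinct labels. Therefore
\[
\frac{\ell(\bc_k,\bc_{k'})}{TH}\le\frac{\E[\nu(\nu-1)]}{KL}+\frac1{L^2}\le\bar\gamma\,\frac{K\bar\gamma-1}L+\frac{C_0+1}{L^2}.
\]
For large $L$ we have $0\le(K\bar\gamma-1)/L\le1$. So \eqref{eq:len} and \eqref{eq:tune} give
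\[
\frac{\ell(\bc_k,\bc_{k'})}n\le x\,\frac{K\bar\gamma-1}L+\frac{C_1}{L^2}\le xp_0=\mu .
\]
Thus $\bc_1,\dots,\bc_K$ are distinct and form a $\delta$-code.

Each $\bc_k$ shares with $\by$ a subsequence of length $TH\bar\gamma\ge xn$. Hence $\by$ arises from $\bc_k$ by at most $\tau_Dn$ deletions and at most $TH(1-\bar\gamma)$ insertions. By \eqref{eq:len} and \eqref{eq:tune},
\[
\frac{TH(1-\bar\gamma)}n\le x\Bigl(\frac1{\gamma_L}-1\Bigr)+O(L^{-2})=J_L+O(L^{-2}).
\]
At this insertion radius, the list of $\by$ has $L+1$ members.
\end{proof}

Repeating each permutation equally often gives such codes of arbitrarily large length.

\begin{cor}\label{cor:size}
Under the hypotheses of Theorem \ref{thm:fixed}, let $0\le\tau_I<J$. Let $\Lambda$ be the largest size of a list over all $q$-ary $\delta$-codes, and put $\Lambda_0=x\tau_I/(\mu(J-\tau_I))$. Then $\Lambda_0-C'\le\Lambda\le\Lambda_0+1$, where $C'$ depends only on $q$, $\delta$ and $\tau_D$.
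\end{cor}

\begin{proof}
The formula for $J_L$ is increasing in real $L\ge0$ and equals $\tau_I$ at $L=\Lambda_0$. Proposition \ref{prop:known} with $L=\lfloor\Lambda_0\rfloor+1$ gives the upper bound.

Fix an integer $c>6C/(x^2(x-\mu))$ and take $C'=2c$. We may assume that $\Lambda_0\ge2c$. Then $L=\lfloor\Lambda_0\rfloor-c$ is at least $c$, and
\[
\tau_I-J_L\ge J_{L+c}-J_L=\frac{c\,x^2(x-\mu)}{(L\mu+x)((L+c)\mu+x)}\ge\frac{c\,x^2(x-\mu)}{6L^2}>\frac C{L^2}.
\]
So $\tau_I>\rho_q(L)$, and hence $\Lambda\ge L+1>\Lambda_0-c$.
\end{proof}

\section{Comparison with the Earlier Bounds}\label{sec:comp}

\begin{prop}
Let $q\ge2$ and $0\le\tau_D<\delta<\frac{q-1}{q+1}$, and put $z=\sqrt{x/\mu}>1$. Then $0\le\rho_q(L)-\rho^{\rm Y}_L\le C/L^2$ for all $L\ge2$, and
\[
\lim_{L\to\infty}\bigl(\rho_q(L)-\rho^{\rm LTX}_L\bigr)=\mu z(z-1)^2(z+2)>0 .
\]
\end{prop}

\begin{proof}
We have $\rho^{\rm Y}_L\le\rho_q(L)$ by \cite[Corollary 1.8]{Yan26}. Put $v=L\mu/x+1$ and $r=\lfloor v\rfloor\in[L]$. Since $(v-r)(r+1-v)\ge0$,
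\[
x+\frac{L+1}{r+1}\,u_r=\frac{(L+1)x\,(2r+1-v)}{r(r+1)}\ge\frac{(L+1)x}v=x+J_L .
\]
Thus $\rho^{\rm Y}_L\ge J_L$, and the first claim follows from Theorem \ref{thm:fixed}.

Next, $u_r=(2-r/L)x-\mu L/r+O(1/L)$ uniformly in $r$. Hence $\rho^{\rm LTX}_L\to2x-2\sqrt{x\mu}=2\mu(z^2-z)$. On the other hand, $\rho_q(L)\to J=\mu(z^4-z^2)$. Subtracting gives the second claim.
\end{proof}

It was shown in \cite{LTX23} that the bound of \cite{HY20} can be improved for a given list size. Theorem \ref{thm:poly} shows that its limiting radius $J$ cannot be improved in our range. For instance, when $\tau_I=\tau_D$ the threshold is $1-\sqrt{1-\delta}$ for every $q$ with $\delta<\frac{q-1}{q+1}$. In the Hamming metric, this value is reached only in the limit $q\to\infty$.

\begin{rmk}\label{rmk:range}
Some restriction on $\delta$ is necessary. Two words with the same most frequent letter have a common subsequence of length at least $n/q$. So for $\delta>1-1/q$, a $\delta$-code has at most $q$ words, and its lists are bounded at every radius. Our range $\delta<1-\frac2{q+1}$ is the one in which Bukh and Guruswami \cite{BG16} constructed codes of positive rate. Bukh, Guruswami and H{\aa}stad \cite{BGH17} extended that range to $\delta<1-\frac2{q+\sqrt q}$. We make no claim about the Johnson bound for $\frac{q-1}{q+1}\le\delta\le1-\frac1q$.
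\end{rmk}

\appendices

\section{Proof of the Known Bounds}\label{app:known}

We prove Proposition \ref{prop:known}, following \cite{HY20,Yan26}. Suppose first that $\tau_D<\delta$. Let $\by$ have length $N$ and a list with at least two members, so that $N\le(1+\tau_I)n$. Put $m=\lceil\max\{xn,N-\tau_In\}\rceil$. Then $m>\mu n$ and $N-m\le\tau_In$.

For each $\bc$ in the list, choose a set $Y_\bc\subseteq[N]$ of $m$ positions at which $\by$ reads a subsequence of $\bc$. For distinct codewords, $|Y_\bc\cap Y_{\bc'}|\le\mu n$. In particular $m<N$.

\emph{Part 1).} Suppose that the list contains $L+1$ codewords, and let $\nu_t$ be the number of their sets that contain $t$. Then $\sum_t\nu_t=(L+1)m$ and $\sum_t\nu_t(\nu_t-1)\le L(L+1)\mu n$. The Cauchy--Schwarz inequality gives $N\ge(L+1)m^2/(L\mu n+m)$. Therefore
\[
\tau_In\ge N-m\ge\frac{Lm(m-\mu n)}{L\mu n+m}\ge J_Ln,
\]
because the fraction increases with $m$ and $m\ge xn$.

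\emph{Part 2).} If $\tau_I\le J$, then $N\le m+Jn\le m^2/(\mu n)$. So the nonzero vectors $\mathbf 1_{Y_\bc}-\frac mN\mathbf 1$ have pairwise nonpositive inner products. There are at most $2N$ such vectors in $\mathbb R^N$.

The only other case with $\tau_I\le J$ is $\tau_D=\delta$ and $\tau_I=0$. We may assume $\mu n\le|\by|<n$. Each codeword in the list contains one of the at most $qn$ words obtained from $\by$ by a single insertion. These words are longer than $\mu n$, so no two codewords contain the same one. \qed

\section{Proofs of Inequalities}\label{app:ineq}

\emph{Proof of \eqref{eq:sigma}.} By \eqref{eq:pa},
\[
p\sigma=(q+1)p^2-p-ap\ge2a-p-ap=(1-p)a+(a-p).
\]
The right side is positive unless $p=a=1$, and in that case $\sigma=q-1$. So $\sigma>0$. Since $p\le a$ and $p\le1$, we also have $\sigma\le qp-1\le(q-1)p$. \qed

\emph{Proof of \eqref{eq:skew}.} By \eqref{eq:pa}, $\frac2{q+1}\le p\le1$. Both left sides increase with $a$, so we may take $a=(q+1)p^2/2$. They are then convex in $p$, and it suffices to check the two endpoints. At $p=\frac2{q+1}$, the two inequalities reduce to $(q-1)(q-2)\ge0$ and $(q-1)^2\ge0$, respectively. At $p=1$, they reduce to $(q-1)^2\ge0$ and $(q-1)(q-2)\ge0$. All of these hold for $q\ge2$. \qed

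\end{document}
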